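\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\size}{\operatorname{size}}

\begin{document}

\title{Finding a Short Entropy LP Converse Is NP-Hard,\\ Even When an Optimal Code Is Given}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Outer bounds for information systems can be computed from the entropy linear program (LP), whose size is exponential in the number $N$ of random variables. Chen and Tian proposed to search for a small subset of its inequalities, guided by a potentially optimal code. In this work, we show that this search is hard in the worst case, even when a small subset exists and the code is optimal. From a 3-CNF formula we construct a problem, with $N$ linear in the size of the formula, and an optimal linear code for it. The full LP always gives the tight bound $\alpha\geq1$. If the formula is satisfiable, $O(N^3)$ elemental inequalities prove this bound. Otherwise, no family of valid linear information inequalities that can be written in $2^{cN}$ bits proves any positive bound, for a constant $c>0$, even with non-Shannon-type inequalities, copy variables and symmetry reduction. Finding a short proof is thus NP-hard. Under the exponential time hypothesis it takes time $2^{\Omega(N)}$, which matches solving the full LP up to the constant in the exponent. As an application, we obtain the same hardness for proving a tight bound on the bandwidth of one repair link in exact-repair storage systems with prescribed helper sets.
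\end{abstract}

\section{Introduction}

Converse proofs for coding problems are increasingly found by computer. In Yeung's framework \cite{Yeung}, the joint entropies are the unknowns of a linear program (LP), and a dual solution is a proof. This method settled, for example, the $(4,3,3)$ case \cite{Tian433} of the exact-repair regenerating code problem \cite{Dimakis}. Its cost is exponential in the number $N$ of random variables.

Chen and Tian \cite{ChenTian} observed that the proofs found in practice use very few of the available inequalities. They therefore recast the computation as a search for a good set of $\kappa$ inequalities, and pruned the search by keeping only the inequalities that are tight on a conjectured optimal code. This gave all but one segment of the $(6,5,5)$ tradeoff. That application has since been completed. Tian obtained the $(6,5,5)$ and $(7,6,6)$ regions by a similar restricted search, with at most $1144$ terms in each certificate \cite{Tian655}, and then the regions for all $k=d$ by a proof that uses conditional copies of the variables \cite{TianAll}. Searches guided by language models have also been proposed for Shannon-type proofs \cite{Wong}.

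These successes raise the question of how far the method itself can be improved. Suppose that both of its premises hold, so that a short proof exists and an optimal code is in hand. Can a sufficiently good selection rule always find a proof in time polynomial in $N$ and $\kappa$, or at least much faster than solving the full LP?

In this work, we show that the first is impossible unless $\mathrm{P}=\mathrm{NP}$, and that time $2^{o(N)}$ is impossible under the exponential time hypothesis (ETH). We construct problems for which the full LP is tight and an optimal code is known, but it is NP-hard to tell whether $O(N^3)$ elemental inequalities suffice or $2^{\Omega(N)}$ are needed to obtain any nontrivial bound. The lower bound in the second case is unconditional, and it is proved with linear codes rather than abstract polymatroids. It therefore also covers non-Shannon-type inequalities and copy variables \cite{ZhangYeung,GR}, provided that the bit length of the coefficients is counted. We then transfer the result to storage systems with prescribed helper sets, where it concerns tight bounds only. All the instances are built for the purpose, and we make no claim about the symmetric $(n,k,d)$ family.

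To our knowledge, no hardness result was known for this selection problem. The complexity of recognizing Shannon-type inequalities was raised in \cite{AKNS}, and Hannula \cite{Hannula} proved coNP-hardness over the smaller cone of normal polymatroids. General entropy problems are undecidable \cite{Li,KY}, but this does not address problems that have short Shannon-type proofs. The closest lower bound on proof length that we know is due to Mat\'u\v{s} \cite{Matus}, who constructed exponentially long inferences from the semigraphoid axioms.

Several ideas come from elsewhere. The form of our main statement follows the theorem of Atserias and M\"uller on resolution \cite{AM}; see also \cite{ABMP}. Forcing a certificate to have doubly exponential coefficients is a known device for sum-of-squares proofs \cite{ODonnell}. Upper bounds on the multipliers of Shannon-type proofs, of the kind used in Lemma~\ref{lem:sens}, appear in \cite{KS}. Our codes are assembled from standard additive secret sharing.

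\section{The Entropy Linear Program and Its Relaxations}

\subsection{The Selection Problem}

A \emph{problem} consists of $N$ random variables, some rate variables, one of which is to be minimized, and a list (II) of problem-specific linear constraints with integer coefficients. As in \cite{ChenTian}, the list may contain \emph{implications} $H(\cA|\cC)=0$ and \emph{conditional independences} $I(\cA;\cB|\cC)=0$. Here $\cA,\cB,\cC$ are sets of random variables, $\cC$ may be empty, and commas denote unions. The unknowns of the LP are the rates and the $2^N-1$ joint entropies.

The \emph{basic} inequalities are $I(\cA;\cB|\cC)\geq0$, which include $H(\cA|\cC)\geq0$. The \emph{elemental} ones are $I(X;Y|\cC)\geq 0$ for distinct single variables $X,Y\notin\cC$, and $H(X|\text{all other variables})\geq0$. By the chain rule,
\begin{equation}\label{eq:elemental}
I(\cA;\cB|\cC)\geq 0\ \text{ is a sum of at most $N|\cA|$ elemental inequalities.}
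\end{equation}

For a family $\cI$ of inequalities, let $P^*(\cI)$ be the value of the LP with constraints $\cI$ and (II). The \emph{full LP} uses all the elemental inequalities. The maximin problem of \cite{ChenTian} is to maximize $P^*(\cI)$ over sets $\cI$ of $\kappa$ elemental inequalities.

Two \emph{reductions} are commonly applied before solving. The first identifies the unknowns $H(\cB)$ and $H(\cA,\cB)$ whenever (II) contains $H(\cA|\cC)=0$ with $\cC\subseteq\cB$. The second identifies $H(\cB)$ and $H(\pi\cB)$ for every \emph{symmetry} $\pi$, that is, every permutation of the random variables that permutes the constraints of each kind in (II).

\subsection{Admissible Families}

Our lower bounds allow many more inequalities than the elemental ones. In a \emph{linear scheme}, every random variable is an $\mathbb{F}_2$-linear function, possibly constant, of a common uniformly distributed binary vector. A linear scheme need not satisfy (II).

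Consider a finite family $\cI$ of nonzero homogeneous linear inequalities with integer coefficients, in the joint entropies and any number of auxiliary unknowns. We call it \emph{admissible} if, for every linear scheme, the auxiliary unknowns can be given values so that all of $\cI$ holds. This covers all unconditional linear information inequalities with integer coefficients, and also rank inequalities such as Ingleton's. It covers proofs with copy variables as well. In that case the auxiliary unknowns are the entropies that involve copies, and $\cI$ contains those defining equalities of the copies that the proof uses.

An equality counts as two inequalities. If $\mathbf{a}_1,\mathbf{a}_2,\ldots$ are the coefficient vectors of a family, its \emph{size} is
\[
\size(\cI)=\sum_i\log_2\|\mathbf{a}_i\|_1 .
\]
We define $\size(\mathrm{II})$ in the same way, ignoring constant terms. A family of $\kappa$ basic inequalities has size at most $2\kappa$. In general, the size is at most the number of bits needed to write the coefficients in binary. Some account of the coefficients is necessary, because the weighted sum of the inequalities in any proof is itself a single valid inequality.

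\subsection{The Main Result}

Throughout, $\varphi$ is a 3-CNF formula with $n$ variables and $m$ clauses, where $1\leq m\leq n$ and $n$ exceeds a suitable absolute constant. Both conditions on $n$ can be met by adding unused variables.

\begin{theorem}\label{thm:main}
From $\varphi$ one can construct in polynomial time a problem $\Pi_\varphi$ with $N=\Theta(n)$ random variables, and a binary linear code $\mathbb{C}$. The problem is to minimize $\alpha$ subject to
\begin{equation}\label{eq:rates}
H(V)\geq1,\qquad H(W)\leq\alpha,\qquad\alpha\geq0
\end{equation}
and $O(n)$ implications and conditional independences. For an absolute constant $C$, the following hold.
\begin{enumerate}
\item[(a)] The code $\mathbb{C}$ achieves $\alpha=1$, and the full LP has value $1$. Thus $\mathbb{C}$ is optimal.
\item[(b)] If $\varphi$ is satisfiable, then $P^*(\cI)=1$ for a set $\cI$ of at most $CN^3$ elemental inequalities, all tight on $\mathbb{C}$.
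\item[(c)] If $\varphi$ is unsatisfiable, then $P^*(\cI)=0$ for every admissible family $\cI$ of size at most $2^{n-2}$, with or without the reductions.
\end{enumerate}
\end{theorem}

In particular, it is NP-hard to approximate the maximin value at $\kappa=CN^3$ within any factor. It is also NP-hard to approximate the least $\kappa$ that gives a tight bound within a factor $2^{cN}$, for some $c>0$.

By the sparsification lemma \cite{IPZ}, the ETH is equivalent to the statement that, for some $\epsilon>0$, the satisfiability of formulas $\varphi$ as above cannot be decided in time $O(2^{\epsilon n})$.

\begin{corollary}\label{cor:search}
Consider an algorithm that receives $(\Pi_\varphi,\mathbb{C})$ and outputs only admissible families. Suppose that it finds a family with $P^*(\cI)>0$ within time $t(N)$ whenever $CN^3$ elemental inequalities suffice to prove $\alpha\geq1$. If $t$ is a polynomial, then $\mathrm{P}=\mathrm{NP}$. If $t(N)\leq 2^{c'N}$ for all large $N$, where $c'>0$ is sufficiently small in terms of $\epsilon$, then satisfiability can be decided in time $O(2^{\epsilon n})$. Hence the ETH rules out $t(N)=2^{o(N)}$.
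\end{corollary}

\begin{proof}
Run the algorithm up to the stated time bound. If it outputs a family, solve the resulting LP, which takes time polynomial in $N$ and that bound. Accept if the value is positive, and reject in all other cases. Satisfiable formulas are accepted by (b). The output has size at most $2^{n-2}$ for large $n$, so unsatisfiable formulas are rejected by (c).
\end{proof}

The same proof applies to randomized searches that succeed with probability at least $2/3$, under the hypothesis $\mathrm{NP}\not\subseteq\mathrm{BPP}$ or the randomized ETH, respectively. Both exponential bounds are optimal up to the constant in the exponent. Indeed, the full LP can be solved in time $2^{O(N)}$, and a basic dual solution uses at most $2^N$ inequalities.

\section{The Construction}

In this section, we first encode the steps of a machine as information constraints. We then use two machines. The first gives a short proof of $H(W)\geq H(V)$ when $\varphi$ is satisfiable, and gives no bound otherwise. The second always gives this inequality, but only through a proof that doubles every error exponentially many times.

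\subsection{Machines as Information Constraints}

A \emph{machine} has $n$ cells with disjoint finite alphabets $\Sigma_1,\ldots,\Sigma_n$, whose union is $\Sigma$, and finitely many states and rules. A rule $\rho:(q,a)\to(q',a')$ consists of states $q,q'$ and symbols $a,a'$ of one cell $i$, on which the rule \emph{acts}. We allow $a=a'$. All rules that leave $q$ act on the same cell, and we say that $q$ \emph{reads} that cell.

A \emph{tape} $\tau$ is a set containing one symbol $\tau(k)\in\Sigma_k$ for each $k$. If $a\in\tau$, the rule $\rho$ takes the configuration $(q,\tau)$ to $(q',\tau')$, where $\tau'$ has $a'$ in place of $a$.

We introduce one random variable for each state, each symbol and each rule, and denote it by the same letter. Let $S$ be a further variable, which the machine is said to \emph{track}. For each rule $\rho:(q,a)\to(q',a')$ acting on cell $i$, put $\cD_i=\Sigma\setminus\Sigma_i$ and impose
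\begin{equation}\label{eq:rule}
I(q,a\,;\,S,\cD_i\mid\rho)=0,\qquad H(\rho\mid q',a')=0 .
\end{equation}
A configuration is now a set of random variables. The first lemma shows that its information about $S$ cannot decrease in a step.

\begin{lemma}\label{lem:step}
If a rule takes $(q,\tau)$ to $(q',\tau')$, then $I(S;q,\tau)\leq I(S;q',\tau')$ follows from \eqref{eq:rule} and seven basic inequalities, each having at most two variables in its first argument.
\end{lemma}

\begin{proof}
Let $\sigma=\tau\setminus\{a\}\subseteq\cD_i$. For any sets $\cA,\cB$, the chain rule gives the identity
\begin{align*}
&I(S;\cB,\sigma)+I(\cA;S,\cD_i|\cB)-I(S;\cA,\sigma)\\
&\qquad=I(S;\cB|\cA,\sigma)+I(\cA;\sigma|\cB)+I(\cA;\cD_i|\cB,\sigma,S),
\end{align*}
whose right side is nonnegative. Taking $\cA=\{q,a\}$ and $\cB=\{\rho\}$ yields $I(S;q,\tau)\leq I(S;\rho,\sigma)$. Now take $\cA=\{\rho\}$ and $\cB=\{q',a'\}$. Since $I(\rho;S,\cD_i|q',a')\leq H(\rho|q',a')=0$, we get $I(S;\rho,\sigma)\leq I(S;q',\tau')$.
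\end{proof}

The second lemma builds linear schemes that satisfy \eqref{eq:rule}. Each visit to a state carries an additive sharing of some function of $S$ among that state and the symbols then on the tape.

\begin{lemma}\label{lem:mask}
Let $S$ and the symbol variables be mutually independent variables of a linear scheme. Suppose that each state $q$ has a finite set $\cU_q$ of \emph{visits}. Each visit $u$ has a tape $\tau_u$ and binary random vectors $s_u,m_{u,1},\ldots,m_{u,n}$ of equal length. Here $s_u$ is a linear function of $S$, and the \emph{mask} $m_{u,k}$ is a linear function of the symbol variable $\tau_u(k)$. Assume that for every rule $\rho:(q,a)\to(q',a')$, acting on cell $i$:
\begin{enumerate}
\item[(i)] for each $u\in\cU_q$ with $\tau_u(i)=a$, some $u'\in\cU_{q'}$ has $\tau_{u'}(i)=a'$, $s_{u'}=s_u$, and $m_{u',k}=m_{u,k}$ for all $k\neq i$;
\item[(ii)] the bits of $(m_{u,i}:u\in\cU_q)$ are independent and uniform.
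\end{enumerate}
Put $z_u=s_u+\sum_km_{u,k}$. Then \eqref{eq:rule} holds for all rules if we set
\[
q=(z_u:u\in\cU_q),\qquad \rho=(z_u+m_{u,i}:u\in\cU_q,\ \tau_u(i)=a).
\]
\end{lemma}

\begin{proof}
By (i), each component of $\rho$ equals some $z_{u'}+m_{u',i}$, which is a function of $(q',a')$. This proves the second constraint.

For the first, note that $z_u+m_{u,i}$ is a function of $(S,\cD_i)$ for every $u\in\cU_q$. In particular, so is $\rho$. Let $Y=(z_u:u\in\cU_q,\ \tau_u(i)\neq a)$. The masks $m_{u,i}$ of these visits are functions of $\Sigma_i\setminus\{a\}$, so they are independent of $(a,S,\cD_i)$, and they are uniform by (ii). Hence $Y$ is independent of $(a,S,\cD_i)$. It follows that $(a,Y)$ is independent of $(S,\cD_i,\rho)$. Since $q$ is a function of $(a,Y,\rho)$,
\[
I(q,a;S,\cD_i|\rho)\leq I(a,Y;S,\cD_i|\rho)=0.\qedhere
\]
\end{proof}

\subsection{The Search Machine}

The search machine guesses an assignment and tests it. After each guess it sweeps over all the cells while remembering the guessed bit. The sweeps are there to ensure condition (ii).

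The alphabets are $\Sigma_i=\{\bot_i,0_i,1_i\}$, where $\bot_i$ is a blank. The machine starts in a state $q_{\rm in}$ on the blank tape $\tau_{\rm in}$. Its accepting state is $W$, the variable in \eqref{eq:rates}. The other states are $g(i,b,e)$ for $1\leq i\leq n$ and $b,e\in\{0,1\}$, and $d(k,l)$ for $1\leq k\leq m$ and $1\leq l\leq3$. The state $g(i,b,e)$ reads cell $i$ and carries the bit $b$, and $e$ records whether $b$ has been written. The rules are as follows.
\begin{itemize}
\item \emph{Guess.} In state $q_{\rm in}$ or $g(n,b,1)$, on reading $\bot_n$, keep this symbol and move to either $g(1,0,0)$ or $g(1,1,0)$.
\item \emph{Sweep.} In state $g(i,b,e)$ with $i<n$, if $e=0$ and the cell is blank, write $b_i$ and move to $g(i+1,b,1)$. Otherwise keep the symbol and move to $g(i+1,b,e)$. In state $g(n,b,0)$, on reading $\bot_n$, write $b_n$ and move to $d(1,1)$.
\item \emph{Test.} The state $d(k,l)$ reads the bit in the cell of the $l$th literal of clause $k$, and keeps it. If the literal is true, move to $d(k+1,1)$, or to $W$ when $k=m$. If it is false and $l<3$, move to $d(k,l+1)$.
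\end{itemize}
There are $O(n)$ states, symbols and rules. A \emph{run} is a sequence of rules, possibly empty, applied in turn from $(q_{\rm in},\tau_{\rm in})$. The $k$th sweep writes the $k$th guess into cell $k$. Thus every run has at most $n^2+3n+1$ steps, there are $2^{O(n)}$ runs, and some run reaches $W$ if and only if $\varphi$ is satisfiable.

The \emph{search constraints} are \eqref{eq:rule} for this machine, tracking $S=V$, together with
\begin{equation}\label{eq:search}
H(V\mid q_{\rm in},\tau_{\rm in})=0,\qquad I(V;\Sigma\mid W)=0 .
\end{equation}

\begin{proposition}\label{prop:search}
If $\varphi$ is satisfiable, the search constraints and $O(n^2N)$ elemental inequalities imply $H(V)\leq H(W)$. If $\varphi$ is unsatisfiable, then for every $L\geq 1$ the search constraints hold in a linear scheme in which $V$ consists of $L$ uniform bits and $W$ is constant. This scheme uses $2^{O(n)}L$ further random bits, independent of $V$.
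\end{proposition}

\begin{proof}
Suppose that a run ends at $(W,\tau)$. Applying Lemma~\ref{lem:step} along it gives
\[
H(V)=I(V;q_{\rm in},\tau_{\rm in})\leq I(V;W,\tau)\leq H(W)+I(V;\Sigma|W)=H(W).
\]
This uses $O(n^2)$ basic inequalities with at most two variables in the first argument, so \eqref{eq:elemental} gives the count.

Now let $\varphi$ be unsatisfiable. Draw independent uniform $L$-bit masks, one for each cell and one for each nonempty run. Assign the mask of cell $k$ to $\bot_k$. Assign the mask of a run to the symbol $a'$ in its last rule. Each symbol variable is the tuple of masks assigned to it.

Let $\cU_q$ be the set of runs that end in state $q$, let $\tau_u$ be the final tape of $u$, and let $s_u=V$. Let $m_{u,k}$ be the mask of the longest prefix of $u$ whose last step acts on cell $k$. If there is no such prefix, use the mask of cell $k$. Condition (i) of Lemma~\ref{lem:mask} holds, with $u'$ the run $u$ followed by $\rho$.

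For (ii), let $q$ read cell $i$. It suffices to show that two runs $u,u'\in\cU_q$ with the same mask in cell $i$ are equal. Such runs have a common prefix, possibly empty, after which neither acts on cell $i$. Neither is a proper prefix of the other, because a step out of $q$ acts on cell $i$. So if they differ, they first differ at a guess made after that prefix. Guesses act on cell $n$, and hence $i<n$. The sweep following this guess reaches a state $g(i,b,e)$ before any further guess or test. Each run must end there, since this is the first state after the guess that reads cell $i$. But $b$ is the guessed bit, so the two runs end in different states, a contradiction.

Lemma~\ref{lem:mask} now gives \eqref{eq:rule}. The variable $q_{\rm in}$ is $V$ plus the masks of the $n$ cells, so the first constraint in \eqref{eq:search} holds. No run reaches $W$, so $W$ is constant. The second constraint then holds because $V$ is independent of the masks.
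\end{proof}

\subsection{The Doubling Counter}

The counter has its own $n$ cells, each with two new symbols representing $0$ and $1$. Let $\Gamma$ be the set of these $2n$ symbols. Put $T=2^n-1$. For $0\leq t\leq T$, let $\tau^t$ be the tape holding $t$ in binary, with the least significant bit in cell~$1$.

The states are the triples $(j,i,c)$ with $j,c\in\{0,1\}$ and $1\leq i\leq n+1$. For $i\leq n$, the state $(j,i,c)$ reads the bit $b$ in cell $i$, writes $b\oplus c$, and moves to $(j,i+1,bc)$. Write $q_j=(j,1,1)$ and $f_j=(j,n+1,0)$. The counter thus consists of two copies of binary incrementation, and for $t<T$ it takes $(q_j,\tau^t)$ to $(f_j,\tau^{t+1})$ in $n$ steps.

The \emph{counter constraints} are \eqref{eq:rule} for this machine, tracking a new variable $S=Z$, together with
\begin{gather}
I(q_0;q_1)=0,\qquad H(q_1\mid q_0,Z)=0,\qquad I(Z;f_0)=I(Z;f_1)=0,\label{eq:split}\\
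I(f_j;\Gamma\mid q_1,Z)=0,\qquad j=0,1,\label{eq:merge}\\
I(q_1,Z;\tau^T)=0,\qquad H(V\mid q_1,Z)=0,\qquad H(V\mid W,\tau^0)=0.\label{eq:ends}
\end{gather}

\begin{proposition}\label{prop:counter}
The counter constraints and the basic inequalities imply $H(V)\leq H(W)$. On the other hand, there is a linear scheme on $O(n2^T)$ random bits in which $V$ consists of $2^T$ uniform bits, $W$ is constant, the two left sides in \eqref{eq:merge} equal one bit each, and all other counter constraints hold.
\end{proposition}

\begin{proof}
Let $J_t=I(q_1,Z;\tau^t)$. The first two constraints in \eqref{eq:split} give
\[
I(q_1;\tau^t)\leq I(q_1;\tau^t|q_0)\leq I(Z;\tau^t|q_0).
\]
Therefore
\[
J_t=I(q_1;\tau^t)+I(Z;\tau^t|q_1)\leq I(Z;q_0,\tau^t)+I(Z;q_1,\tau^t).
\]
For $t<T$, Lemma~\ref{lem:step}, the constraint $I(Z;f_j)=0$, and \eqref{eq:merge} give in turn
\begin{align*}
I(Z;q_j,\tau^t)&\leq I(Z;f_j,\tau^{t+1})\leq I(Z,f_j;\tau^{t+1})\\
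&\leq J_{t+1}+I(f_j;\Gamma|q_1,Z)=J_{t+1}.
\end{align*}
Hence $J_t\leq2J_{t+1}$. By \eqref{eq:ends}, $I(V;\tau^0)\leq J_0\leq2^TJ_T=0$, and so $H(V)\leq H(V|\tau^0)\leq H(W)$.

We next give a scheme in which $J_t$ is halved in every round except the last. Draw independent uniform binary vectors
\begin{itemize}
\item $r_{t,i}$ of length $2^{T-t}$, for $0\leq t\leq T$ and $1\leq i\leq n$;
\item $p_{j,t}$ of length $2^{T-t-1}$, for $0\leq t<T$ and $j=0,1$.
\end{itemize}
These have $O(n2^T)$ bits in total. Let $Z$ be the tuple of all $p_{j,t}$. Let the symbol representing $b$ in cell $i$ be the tuple of those $r_{t,i}$ for which the $i$th bit of $t$ is $b$. Put $R_t=\sum_ir_{t,i}$, so that $R_0,\ldots,R_T$ are independent and uniform. Let $V=R_0$, and let $W$ be constant.

Define the length-doubling maps $\iota_0(x)=(x,0)$ and $\iota_1(x)=(0,x)$. For each $j$, each $t<T$ and each $1\leq i\leq n+1$, create one visit $u$, at the configuration reached from $(q_j,\tau^t)$ after $i-1$ steps. Its tape agrees with $\tau^{t+1}$ in the cells $k<i$ and with $\tau^t$ in the others. Set
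\[
s_u=\iota_j(p_{j,t}),\qquad
m_{u,k}=\begin{cases}\iota_j(r_{t+1,k}),&k<i,\\ r_{t,k},&k\geq i.\end{cases}
\]
Passing from $i$ to $i+1$ changes only the mask of cell $i$, which is condition (i) of Lemma~\ref{lem:mask}. The visits to a state that reads cell $i$ have distinct values of $t$, and their masks in that cell are the vectors $r_{t,i}$, which gives (ii). Thus \eqref{eq:rule} holds, with
\[
q_j=\big(R_t+\iota_j(p_{j,t})\big)_{t<T},\qquad f_j=\big(\iota_j(R_{t+1}+p_{j,t})\big)_{t<T}.
\]

It remains to evaluate \eqref{eq:split}--\eqref{eq:ends}. Split $R_t$ into halves $(R_t',R_t'')$. The $t$th components of $q_0$ and $q_1$ are $(R_t'+p_{0,t},R_t'')$ and $(R_t',R_t''+p_{1,t})$, so $q_0$ and $q_1$ are independent. For each $j$, the pair $(q_j,Z)$ is equivalent to $(R_0,\ldots,R_{T-1},Z)$, and hence it determines both $q_1$ and $V$. Each $f_j$ is independent of $Z$, because it is padded by $R_1,\ldots,R_T$. The tape $\tau^0$ contains every $r_{0,i}$ and so determines $V$.

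Every $t<T$ has a zero bit, so $R_t$ contains a summand $r_{t,i}$ that occurs neither in $\tau^T$ nor in any other $R_{t'}$. Hence $(q_1,Z)$ is independent of $\tau^T$. This completes \eqref{eq:split} and \eqref{eq:ends}. Finally, given $(q_1,Z)$, the variable $f_j$ is equivalent to the single bit $R_T$, which is a function of $\Gamma$. Each left side in \eqref{eq:merge} therefore equals $1$.
\end{proof}

\subsection{Small LPs Cannot Detect Small Violations}

Write the constraints of an LP as $\mathbf{a}_i\cdot\mathbf{x}\geq b_i$. A \emph{linear point} is a positive multiple of the entropy vector of a linear scheme, together with values for the rates. Its \emph{violation} is the sum of $\max(0,b_i-\mathbf{a}_i\cdot\mathbf{x})$ over the constraints in (II).

\begin{lemma}\label{lem:sens}
Consider a problem whose objective is a rate variable constrained to be nonnegative, and whose constraints hold at some linear point. Let $\cI$ be admissible, and put $\Delta=2^{\size(\cI)+\size(\mathrm{II})}$. Then $P^*(\cI)$ is a rational number with denominator at most $\Delta$. If a linear point satisfies all the implications in (II), has violation $\delta$, and has objective value $\gamma$, then
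\[
P^*(\cI)\leq\gamma+\Delta\delta .
\]
Both statements hold with or without the reductions.
\end{lemma}

\begin{proof}
Average the given point over the group of symmetries. The average is again a linear point, obtained by combining independent permuted copies of the scheme. It satisfies the implications and has the same objective value. Its violation is at most $\delta$, because violation is convex and invariant under symmetries. It therefore respects the identifications made by both reductions. By admissibility and homogeneity, it extends to a vector $\tilde{\mathbf{x}}$ that satisfies $\cI$.

The same argument, applied to a linear point with no violation, shows that the LP is feasible. Its value is thus finite. Identifying unknowns keeps each $\mathbf{a}_i$ integral and does not increase $\|\mathbf{a}_i\|_1$.

Let $\mathbf{e}$ be the unit vector of the objective. Take a basic optimal dual solution, so that
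\[
y_i\geq0,\qquad\sum_iy_i\mathbf{a}_i=\mathbf{e},\qquad P^*(\cI)=\sum_iy_ib_i,
\]
and the rows $\mathbf{a}_i$ with $y_i>0$ are linearly independent. Restrict these rows to columns on which they form a nonsingular square matrix $B$. By Cramer's rule, each nonzero $y_i$ equals $\det B_i/\det B$, where $B_i$ has row $i$ replaced by the restriction of $\mathbf{e}$. These determinants are integers, of absolute value at most $\Delta$ by Hadamard's inequality. Hence $P^*(\cI)$ has denominator at most $\Delta$, and $y_i\leq\Delta$ for all $i$. Finally,
\[
P^*(\cI)=\mathbf{e}\cdot\tilde{\mathbf{x}}+\sum_iy_i(b_i-\mathbf{a}_i\cdot\tilde{\mathbf{x}})\leq\gamma+\Delta\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The problem $\Pi_\varphi$ consists of \eqref{eq:rates}, the search constraints and the counter constraints. The two groups of constraints share only the variables $V$ and $W$. There are $\Theta(n)$ variables and $O(n)$ constraints, each with at most four entropy terms, so $\size(\mathrm{II})=O(n)$.

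In the code $\mathbb{C}$, the variables $V$ and $Z$ and all variables of the search machine, including $W$, equal one common uniform bit. The states, symbols and rules of the counter are constant. Every search constraint holds, because its conditioning set determines the bit. In every conditional independence of the counter one side is constant, and the implications of the counter are immediate. So $\mathbb{C}$ achieves $\alpha=1$. By Proposition~\ref{prop:counter}, the full LP gives $\alpha\geq H(W)\geq H(V)\geq1$. This proves (a).

If $\varphi$ is satisfiable, Proposition~\ref{prop:search} expresses $\alpha-1\geq0$ as a positive combination of constraints and $O(N^3)$ elemental inequalities. Since $\mathbb{C}$ has $\alpha=1$, each of these is tight on $\mathbb{C}$. This proves (b).

Let $\varphi$ be unsatisfiable. Take the scheme of Proposition~\ref{prop:counter}, and apply Proposition~\ref{prop:search} to its variable $V$, with $L=2^T$ and fresh masks. In both schemes $W$ is constant. Together they form a linear scheme $\mathbb{S}$ on $K\leq2^{T+O(n)}$ random bits. It satisfies all search and counter constraints except for the two one-bit violations in \eqref{eq:merge}. Dividing its entropies by $2^T$ and setting $\alpha=0$ gives a linear point with $\gamma=0$ and $\delta=2^{1-T}$.

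If $\size(\cI)\leq2^{n-2}$ and $n$ is large, then
\[
\log_2\Delta\leq2^{n-2}+O(n)<\tfrac12(T-1).
\]
Lemma~\ref{lem:sens} gives $0\leq P^*(\cI)\leq\Delta2^{1-T}<1/\Delta$. Since the denominator of $P^*(\cI)$ is at most $\Delta$, we conclude that $P^*(\cI)=0$. This proves (c).\qed

\begin{remark}
One might hope that a different optimal code would be better side information than $\mathbb{C}$. One more constraint removes this possibility. Let $\mathcal{X}_1$ be the set of variables equal to $V$ in $\mathbb{C}$, let $\mathcal{X}_0$ be the set of the others, and add
\[
\sum_{X\in\mathcal{X}_1}\big(H(X|V)+H(V|X)\big)+\sum_{X\in\mathcal{X}_0}H(X)\leq\Lambda\big(1-H(W)\big),
\]
where $\Lambda=2^{O(n)}$ is an integer exceeding $2NK/2^T$. The full LP implies $H(W)\geq H(V)\geq1$, so both sides vanish, and the entropy vector of $\mathbb{C}$ is the only feasible one. The normalized scheme $\mathbb{S}$ satisfies the new constraint, and $\size(\mathrm{II})$ is still $O(n)$. Thus (a)--(c) continue to hold.
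\end{remark}

\begin{remark}
If the counter is omitted, Proposition~\ref{prop:search} shows that the true optimum is $1$, with a short proof, when $\varphi$ is satisfiable, and is $0$ otherwise. The hardness in Corollary~\ref{cor:search} then extends to any method that reports only correct numerical lower bounds, whether or not it uses an LP.
\end{remark}

\section{An Application: Exact Repair with Prescribed Helper Sets}

In this section, we remove the conditional independence constraints, leaving only storage, reconstruction and repair requirements.

\subsection{The Storage Problem}

A \emph{storage system} has a file $F$ with $H(F)\geq1$, and nodes that are functions of $F$ and have entropy at most $\alpha$ each. Certain pairs of nodes must reconstruct $F$. Certain sets $\cA$ of nodes must be exactly repairable from prescribed helper sets $\cC$, that is, $H(\cA|\cC)=0$. Helpers send their entire contents, except on one designated link, whose message has entropy at most $\beta$.

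Since a pair of nodes reconstructs the file, $\alpha\geq1/2$. We consider the minimum storage point, and minimize $\beta\geq0$ subject to $2\alpha\leq1$.

\subsection{The Hardness of a Tight Bound}

\begin{theorem}\label{thm:storage}
From $\varphi$ one can construct in polynomial time a storage system with $N=\Theta(n)$ random variables, and a binary linear code achieving $(\alpha,\beta)=(1/2,1/2)$, such that:
\begin{enumerate}
\item[(a)] the full LP proves $\beta\geq1/2$;
\item[(b)] if $\varphi$ is satisfiable, $O(N^3)$ elemental inequalities prove $\beta\geq1/2$;
\item[(c)] if $\varphi$ is unsatisfiable, $P^*(\cI)<1/2$ for every admissible family $\cI$ of size at most $2^{n-2}$, with or without the reductions.
\end{enumerate}
Consequently, Corollary~\ref{cor:search} holds for these systems, with the task of finding a family that proves $\beta\geq1/2$.
\end{theorem}

\begin{proof}
Start from the search and counter constraints, and erase $W$ from all of them, which amounts to making it constant. Each remaining variable becomes a node, and each implication becomes a repair requirement.

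We enforce independence by saturating a cut, as is usual in reductions to network coding (e.g., \cite{ChanGrant,Li}). Replace each constraint $I(\cA;\cB|\cC)=0$ by two new nodes $U,U'$ and the requirements
\begin{equation}\label{eq:pair}
H(F|U,U')=0,\qquad H(\cA|U,\cC)=0,\qquad H(\cB,\cC|U')=0 .
\end{equation}
Finally, add three nodes $G,G',G''$ and a message $M$, sent by $G''$ on the designated link, with
\begin{equation}\label{eq:link}
H(F|G,G')=0,\qquad H(M|G'')=0,\qquad H(G|V,M)=0,\qquad H(M)\leq\beta .
\end{equation}

For the code, let $F$ consist of two bits $x_1,x_2$, and normalize by the file size. Every $U$, as well as $G$, $G''$ and $M$, equals $x_1$. Every $U'$, as well as $G'$, equals $x_2$. The other nodes are constant. All requirements hold with $\alpha=\beta=1/2$.

For the converse, \eqref{eq:pair} gives
\[
I(\cA;\cB|\cC)\leq I(U;\cB|\cC)\leq I(U;U')\leq2\alpha-H(F)\leq0 .
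\]
This takes $O(1)$ basic inequalities for each of the $O(N)$ replaced constraints, and hence $O(N^3)$ elemental inequalities in total. The derivations in Propositions~\ref{prop:search} and \ref{prop:counter} use the conditional independences only as such upper bounds. They therefore give $H(V)\leq0$, with $O(N^3)$ elemental inequalities when $\varphi$ is satisfiable. By \eqref{eq:link},
\[
1\leq H(G)+H(G')\leq H(V)+\beta+\alpha\leq\beta+\tfrac12 .
\]
This proves (a) and (b).

For (c), take the scheme $\mathbb{S}$ of Section~\ref{sec:proof}, and let $F$ consist of its $K$ random bits and $K$ new ones. Identify each set of variables with the space of linear forms in $F$ that it determines. Every space arising from $\mathbb{S}$ has dimension at most $K$.

Consider a replaced constraint, and let $\nu=I(\cA;\cB|\cC)$ in $\mathbb{S}$. Thus $\nu=1$ for the two constraints in \eqref{eq:merge}, and $\nu=0$ otherwise. Let $U_0$ be a complement of $\cC$ in $\cA+\cC$, and let $U_0'=\cB+\cC$. Then $\dim(U_0\cap U_0')=\nu$. A complement of $U_0+U_0'$ in the whole space therefore has a basis of
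\[
(K-\dim U_0)+(K-\dim U_0'+\nu)
\]
vectors. Add $K-\dim U_0$ of them to $U_0$ to form $U$, and add the rest to $U_0'$ to form $U'$. Then \eqref{eq:pair} holds, with $\dim U=K$ and $\dim U'=K+\nu$.

Choose $G\supseteq V$ of dimension $K$, let $G'$ be a complement of $G$, and let $M=G''$ be a complement of $V$ in $G$. Dividing all entropies by $2K$ gives a linear point with
\[
\alpha=\frac12,\qquad\beta=\frac12-\frac{2^{T-1}}{K}.
\]
It satisfies every implication. Its only violations are two storage constraints, each exceeded by $1/(2K)$. Again $\size(\mathrm{II})=O(n)$, so $\Delta<2^{T-1}$, and Lemma~\ref{lem:sens} gives
\[
P^*(\cI)\leq\frac12-\frac{2^{T-1}-\Delta}{K}<\frac12 .
\]
The last assertion follows as in Corollary~\ref{cor:search}, by accepting when the LP value equals $1/2$.
\end{proof}

The gap obtained in (c) is exponentially small in $n$. Unlike Theorem~\ref{thm:main}, Theorem~\ref{thm:storage} therefore does not exclude short proofs of nearly tight bounds.

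\section{Conclusion}

We showed that selecting a small set of inequalities for the entropy LP is NP-hard, even when a short proof exists and an optimal code is given. Under the ETH, no selection rule improves on the full LP in the worst case by more than a constant factor in the exponent. A subexponential guarantee for the approach of \cite{ChenTian} must then use further structure of the problem at hand. It remains open whether the symmetry of regenerating codes, coded caching or private information retrieval provides such structure, and whether Theorem~\ref{thm:storage} holds with a constant gap.

\end{document}
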